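# Black-box Reductions in Bayesian Mechanism Design with Unbounded Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of $m$ items to $n$ additive bidders holds an $\varepsilon$-Bayesian Incentive Compatible ($\varepsilon$-BIC) mechanism $\mathcal M'$ and samples from the prior. She wants an exactly BIC mechanism with nearly the same revenue. Known solutions assume bounded values, for a seemingly decisive reason: otherwise all of the revenue may come from types that never appear in a sample.

We show that the assumption can be dropped when items are independent. For arbitrary marginals on $[0,\infty)$, $\mathrm{poly}(n,m,1/\eta)$ samples suffice to keep a $1-\eta$ fraction of the revenue, less an additive $O(n\varepsilon/\eta)$. Independence is essential. With two bidders and three correlated items, no finite number of samples guarantees any positive fraction of the revenue, however small $\varepsilon>0$ is. The same impossibility holds with one item for every reduction that, like replica-surrogate matching, is truthful regardless of its input mechanism.

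## 1 Introduction

Many methods for multi-item revenue maximization return a mechanism that is only approximately truthful. An $\varepsilon$-BIC-to-BIC reduction repairs such a mechanism at a small cost in revenue. Reductions were first found for known priors [DW12, RW18], and later for priors accessible through samples [COVZ19], building on [HKM11, DHKN17]. Recently, Maheshwari, Weinberg, and Xue [MWX26] showed that polynomially many samples suffice when items are independent, answering a question of [GW18].

**Bounded Values.** These sample-based reductions assume a known bound on values, and their sample complexity grows polynomially with the ratio of that bound to the permitted loss. Footnote 4 of [MWX26] describes boundedness as necessary under sample access.

For *learning* a mechanism, some restriction on the tails is indeed necessary [CR14]. Suppose a bidder has value $H$ with probability $H^{-1/2}$ and value $0$ otherwise. For large $H$ the samples are all zero with high probability, and no pricing strategy works for every $H$.

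A reduction, however, also holds $\mathcal M'$, which already earns the revenue in question. We therefore ask: *can a reduction preserve revenue that it cannot observe?*

**Key Conceptual Challenge.** For one bidder and an explicit menu, it can: discount all prices and let the bidder choose again (an argument attributed to Nisan; see [GW18]). With several bidders, the relevant menu is the *interim* menu, which is an average over the unknown prior.

The revenue may rest on one tiny step in this menu, at one of infinitely many scales. Samples of the bidder do not reveal the scale, and samples of her opponents do not distinguish the step from noise. The reduction must preserve every such step without finding it, while removing every incentive violation exactly.

### 1.1 Main Result 1: Independent Items Need No Bound

**Main Result 1** (Informal, see Theorem 5.1). Let $n$ additive bidders have independent values for $m$ items, with arbitrary marginals on $[0,\infty)$. Given query access to an individually rational $\varepsilon$-BIC mechanism $\mathcal M'$ and $\mathrm{poly}(n,m,1/\eta)$ samples, we can run an individually rational, exactly BIC mechanism $\mathcal M$ with
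$$\mathrm{Rev}(\mathcal M)\ \ge\ (1-\eta)\,\mathrm{Rev}(\mathcal M')-O(n\varepsilon/\eta).$$

We assume no regularity or moment condition, and the revenue may be infinite. When $\mathrm{Rev}(\mathcal M')\le n$, as under the normalization of [MWX26], the choice $\eta=\sqrt\varepsilon$ gives their $O(n\sqrt\varepsilon)$ loss.

**Remark: Scope.** Individual rationality is interim, and the reduction is not computationally efficient. We treat additive bidders and a single prior. In the bounded setting, [MWX26] also cover Lipschitz valuations and a change of prior.

### 1.2 Main Result 2: Two Impossibilities

**Main Result 2** (Informal, see Theorems 6.1 and 6.2). Fix any $\varepsilon>0$, $c>0$, and number of samples.

- (a) For two bidders and three correlated items, no reduction keeps a $c$ fraction of the revenue, even up to an arbitrary additive constant.
- (b) For two bidders and one item, the same holds for every *unconditional* reduction, meaning one whose output is BIC whether or not $\mathcal M'$ is $\varepsilon$-BIC.

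Both statements allow unlimited computation and a complete description of $\mathcal M'$. Part (a) is discontinuous at $\varepsilon=0$, where one can return $\mathcal M'$ itself.

The sample-based reductions of [COVZ19, MWX26] are unconditional. Part (b) therefore confirms the remark in [MWX26] for their approach, and shows that Main Result 1 requires a different kind of incentive argument. We leave the case of two correlated items open.

### 1.3 Related Work

**Black-box reductions.** The closest work is [MWX26]. Our treatment of moderate values uses replica-surrogate matching with discounted prices [HKM11, DW12, RW18] and entropy regularization [DHKN17, COVZ19]. From [MWX26] we take two ideas: prices are computed on a product of empirical marginals, and a bidder is excluded only on events that she cannot influence. Repairing a nearly monotone rule by adding a slightly increasing one goes back to [HL10].

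An earlier impossibility under sample access [COVZ19, Example 3] concerns general outcome spaces in which the designer cannot find a needed outcome. Ours concern ordinary additive auctions.

**Unbounded values.** Sample-based auctions for unbounded values usually assume regularity [CR14, DRY15]. We borrow the use of a sample as a price from [DRY15].

For one buyer and a *known* product prior, [BGN17] show that types with two very large values can be neglected, and that expensive menu entries can be made to sell single items. See also [KMS+19]. This structure guides our construction. Their cutoff is defined through the revenues of the marginals, which cannot be estimated in our setting.

**Tools for the lower bound.** Placing different directions of the type space at widely separated scales follows [HN13]. Our final step adapts the use of the Sobolev inequality by Kislyakov [Kis75] and by Naor and Schechtman [NS07], who showed that planar earthmover distance does not embed in $L_1$. We combine it with the cutset bound of Nash-Williams [NW59].

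### 1.4 Roadmap

Section 2 defines the problem, Section 3 explains the ideas, and Section 4 proves two elementary lemmas. Section 5 gives the reduction, which is analyzed in Appendix A. Section 6 states the impossibility results, which are proved in Appendix B.

## 2 Preliminaries

**Model.** Bidder $k\in[n]$ has an additive valuation given by a type $t^k\in\mathbb R_+^m$, and quasi-linear utility. Types are drawn from $D=\times_kD_k$. Items are *independent* if every $D_k$ is itself a product distribution. For a type $t$, let $t_{(1)}$ and $t_{(2)}$ be its largest and second largest coordinates, with $t_{(2)}=0$ if $m=1$. The unit vector of item $\ell$ is $e_\ell$.

A mechanism gives each item to at most one bidder and charges payments. Let $X_k(t)\in[0,1]^m$ and $P_k(t)\in\mathbb R$ be bidder $k$'s expected allocation and payment when she reports $t$ and the others are truthful. We drop $k$ when it is fixed, and write $X',P'$ for the rules of $\mathcal M'$. All rules are measurable.

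**Incentives and revenue.** A mechanism is *$\varepsilon$-BIC* if, for every bidder and all $t,t'\in\mathbb R_+^m$,
$$t\cdot X(t)-P(t)\ \ge\ t\cdot X(t')-P(t')-\varepsilon .$$
It is *BIC* if this holds with $\varepsilon=0$, and *individually rational* (IR) if the left side is always nonnegative. Its revenue is $\sum_k\mathbb E[P_k(t^k)]$. For an $\varepsilon$-BIC mechanism this lies in $(-\infty,\infty]$, because $P(t)\ge P(0)-\varepsilon$.

### 2.1 Problem Statement

An *$N$-sample reduction* receives $\varepsilon>0$, query access to $\mathcal M'$, and $N$ independent profiles from $D$. It then maps the bidders' reports to an outcome. As in [COVZ19, MWX26], the samples are private randomness of the resulting mechanism $\mathcal M$, and interim quantities average over them. Whenever $\mathcal M'$ is IR and $\varepsilon$-BIC, we require $\mathcal M$ to be IR and BIC.

The incentive constraints of both mechanisms range over all of $\mathbb R_+^m$. A promise about $\mathcal M'$ on the unknown support alone would be too weak. Selling to every positive bid at that bid is truthful on $\{0,H\}$ and reveals nothing about $H$.

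## 3 Technical Challenges and Overview

### 3.1 Key Technical Barriers

Truncating values at a sampled threshold can discard all of the revenue. Estimating the interim menu and then repairing it would give an unconditional reduction, which Theorem 6.2 excludes.

What remains is to pass *unbiased* estimates of the menu through to the output, and to obtain truthfulness only on average. In one dimension truthfulness means monotonicity, and small violations can be absorbed by a fixed increasing function. In higher dimensions the allocation must also be a gradient. This is an equality constraint, so adding slack does not help.

### 3.2 Overview: Key Ideas

**The reduction.** We choose a threshold $R$ from the samples and combine three components.

- *Tail.* Above $R$, item $\ell$ is allocated as $\mathcal M'$ would allocate it to a bidder who values only item $\ell$. One fresh sample gives a bounded, unbiased estimate of this rule at all scales.
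- *Core.* Below $R$, we learn a smooth menu. Its allocations are capped at the level where the tail rule begins, so the two parts join into one convex utility function.
- *Posted prices.* The loss from ignoring the other items in the tail is controlled by the bidder's *second largest* value. Under independence, occasionally posting a sampled price earns enough to cover this loss.

**The impossibility.** With three items, the directions of types form a triangle. We hide a small payment at one direction and one of many scales. The reduction must respond to the allocation pattern that signals this payment.

After averaging over scales, its first-order response at each direction becomes a flow out of the corresponding point of a planar grid. Exact BIC forces the flows of neighboring points to be close in $\ell_1$. Such a family would yield a flow to infinity of bounded energy, which does not exist in the plane.

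## 4 Additional Technical Preliminaries

**Lemma 4.1** (Comparison with an axis). *Let $\mathcal M'$ be $\varepsilon$-BIC. Fix a type $t$, an item $\ell$, and $w>t_\ell$. Let $b=\sum_{\ell'\ne\ell}t_{\ell'}$. Then:*

- *(a) $X'_\ell(t)-X'_\ell(we_\ell)\le (b+2\varepsilon)/(w-t_\ell)$;*
- *(b) $P'(t)-P'(we_\ell)\le w(b+2\varepsilon)/(w-t_\ell)$;*
- *(c) $P'(we_\ell)-P'(t)\le w\,\big(X'_\ell(we_\ell)-X'_\ell(t)\big)+\varepsilon$.*

*Proof.* Let $d_X$ and $d_P$ be the left sides of (a) and (b). The two incentive constraints between $t$ and $we_\ell$ give $d_P\le t_\ell d_X+b+\varepsilon$ and $wd_X\le d_P+\varepsilon$. The second is (c). Eliminating $d_P$ gives (a), and eliminating $d_X$ gives (b). ∎

Fix $R>0$, and let $\bar t$ denote $t$ with each coordinate truncated at $R$. Take a differentiable function $W$ with $W(0)=0$, and bounded functions $Y_1,\dots,Y_m$ on $[R,\infty)$. Their *glued rule* is
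$$X_\ell(t)=\begin{cases}\partial_\ell W(\bar t)&t_\ell<R,\\ Y_\ell(t_\ell)&t_\ell\ge R,\end{cases}\qquad U(t)=W(\bar t)+\sum_\ell\int_R^{\max(R,t_\ell)}Y_\ell,\qquad P(t)=t\cdot X(t)-U(t).$$
It is linear in $(W,Y)$. Write $\Pi_W(t)=t\cdot\nabla W(t)-W(t)$. For nondecreasing $Y_\ell$, write $T_\ell(v)=\int_{(R,v]}u\,dY_\ell(u)$, which is zero for $v\le R$.

**Lemma 4.2** (Gluing). *Suppose $W$ is convex, each $Y_\ell$ is nondecreasing, and $0\le\partial_\ell W\le Y_\ell(R)$. Then the glued rule is truthful and IR, and*
$$P(t)\ge\Pi_W(\bar t)+\sum_\ell T_\ell(t_\ell)\ge0.$$

*Proof.* Fix $t$. Let $f_\ell$ be a function with slope $\partial_\ell W(\bar t)$ below $R$ and slope $Y_\ell$ above $R$. It is convex, with subgradient $X_\ell(t)$ at $t_\ell$. By convexity of $W$,
$$U(t')-U(t)\ge\sum_\ell\big(f_\ell(t'_\ell)-f_\ell(t_\ell)\big)\ge X(t)\cdot(t'-t).$$
This is truthfulness, and $U\ge0$ is IR. For $t_\ell\ge R$, integration by parts gives $t_\ell Y_\ell(t_\ell)-\int_R^{t_\ell}Y_\ell=RY_\ell(R)+T_\ell(t_\ell)$. The payment bound follows from $Y_\ell(R)\ge\partial_\ell W(\bar t)$. ∎

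## 5 Independent Items: Polynomial Sample Complexity

### 5.1 Parameters and the Tail Rule

Fix $0<\eta\le1/20$ and a sufficiently large absolute constant $C$. Set
$$\kappa=\frac\eta n,\qquad \Lambda=\frac{Cm^2}{\kappa\eta^3},\qquad L=\lceil n\Lambda\rceil,\qquad \frac1\gamma=\Big\lceil\frac{Cnm^3\Lambda L}{\kappa\eta^3}\Big\rceil .$$

Algorithm 1 will choose a threshold $R\ge3\varepsilon/\eta^3$. Let $v_j=R(1+\eta)^j$. For a fixed bidder and item, let $y_j=X'_\ell(v_je_\ell)$, and define the *tail rule*
$$Y_\ell(v)=y_{j+2}+3\eta+\sum_{i=0}^{j+1}\frac{2\varepsilon}{\eta v_i}\qquad\text{for }v\in[v_j,v_{j+1}),\ j\ge0 .$$
The sum is at most $\eta$.

We do not know $Y_\ell$. Given one sample of the other bidders, however, we can query $\mathcal M'$ at $v_{j+2}e_\ell$ and replace $y_{j+2}$ by the indicator that the bidder wins item $\ell$. This gives an unbiased estimate $\tilde Y_\ell$ with values in $[0,1+4\eta]$. It need not be monotone.

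### 5.2 Main Algorithms

**Algorithm 1: Training.**

1. *Scale.* Draw $L$ profiles, and let $Z_i$ be the largest of the $nm$ values in profile $i$. Let $V_0$ be the second largest of $Z_1,\dots,Z_L$. Set
$$V^+=\max_{i<L}Z_i,\qquad V=\max(V_0,\varepsilon),\qquad R_1=\Lambda V,\qquad R=mR_1/\eta^2 .$$

2. *Estimates.* Let $\lfloor t\rfloor$ be $\bar t$ rounded down to multiples of $\gamma^3R$, and call such vectors *grid types*. Let $\lfloor D\rfloor$ be the law of the rounded profile. Draw $N_1$ fresh profiles.
   - Let $\hat D$ be the product of the empirical marginals of the rounded values, and let $S_k=\operatorname{supp}\hat D_k$.
   - For each bidder and item, compute the empirical estimate $\hat y_2$ of $y_2$. Set the *cap* $a_{k\ell}=\min(1,\hat y_2+2\eta)$.

3. *Linear program.* The variables are a feasible allocation rule $z$ on $\times_kS_k$ and, for each $s\in S_k$, a vector $\pi_k(s)\in\prod_\ell[0,a_{k\ell}]$, a price $p_k(s)$, and a regret $r_k(s)\ge0$. Maximize $\sum_k\mathbb E_{\hat D_k}[p_k-r_k/\eta]$ subject to, for all $k,\ell$ and $s,s'\in S_k$,
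$$\mathbb E_{s^{-k}\sim\hat D_{-k}}[z_{k\ell}(s,s^{-k})]\ge\pi_{k\ell}(s)-\kappa/4,\tag{1}$$
$$s\cdot\pi_k(s)-p_k(s)+r_k(s)\ge\max\{0,\ s\cdot\pi_k(s')-p_k(s')\}.\tag{2}$$
Call the optimum $\mathrm{LP}$.

4. *Matching.* For each bidder, add an option $\bot$ with $\pi(\bot)=0$ and $p(\bot)=0$. Let $w(t,s')=t\cdot\pi(s')-(1-\eta)p(s')$ and $\delta=\gamma^2R$. Choose distributions $\sigma(\cdot|s)$ on $S_k\cup\{\bot\}$ to maximize
$$\mathbb E_{s\sim\hat D_k}\Big[\sum_{s'}\sigma(s'|s)\,w(s,s')+\delta\,\mathrm{Entropy}(\sigma(\cdot|s))\Big]$$
subject to $\mathbb E_{s\sim\hat D_k}\,\sigma(s'|s)\le\hat D_k(s')$ for all $s'\in S_k$.

The program in Step 3 is feasible and bounded by $nmR$. In Step 4, Lagrangian duality gives multipliers $\alpha_{s'}\ge0$, with $\alpha_\bot=0$, such that
$$\sigma(s'|t)\propto\exp\big((w(t,s')-\alpha_{s'})/\delta\big)$$
on $S_k$. We use this formula for every $t$, and define
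$$W_k(t)=\delta\log\sum_{s'}e^{(w(t,s')-\alpha_{s'})/\delta}-\delta\log\sum_{s'}e^{(w(0,s')-\alpha_{s'})/\delta}.$$
Then $W_k$ is convex and $\nabla W_k(t)=\sum_{s'}\sigma(s'|t)\pi(s')$. In particular, $0\le\partial_\ell W_k\le a_{k\ell}$.

**Supply and demand.** Define an allocation rule $g^\circ$ on grid profiles as follows. If some bidder has $s^k_\ell=R$, give item $\ell$ to the first such bidder. Otherwise allocate it by applying $z$ to independent *surrogates*.

Bidder $k$'s surrogate is drawn from $\sigma(\cdot|s^k)$. If the draw is $\bot$, it is replaced by a draw proportional to the unused capacities in Step 4. Thus the surrogate has law $\hat D_k$ whenever $s^k$ does.

The *supply* is the feasible allocation rule $g_{k\ell}=\kappa+(1-\eta)g^\circ_{k\ell}$. The *demand* of a grid type $s$ is $d_{k\ell}(s)=(1-\eta)\partial_\ell W_k(s)$ if $s_\ell<R$, and $d_{k\ell}(s)=1-\eta$ otherwise.

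**Algorithm 2: The mechanism $\mathcal M$.**

Run Algorithm 1. For each bidder $k$ and each of the three prices $V^+,R_1,R$, with probability $\kappa$ serve only bidder $k$: she buys at that price every item for which she reports at least that price.

With the remaining probability $1-3\eta$, run the *main branch*, which does the following for every bidder $k$.

1. Form a batch of $B$ opponent profiles: the actual reports $t^{-k}$ and $B-1$ fresh samples. For every grid type $s$, let $A_{k\ell}(s)$ be the average of $g_{k\ell}(s,\cdot)$ over the rounded batch.
2. Bidder $k$ *passes* if $A_{k\ell}(s)\ge d_{k\ell}(s)$ for all grid types $s$ and all $\ell$. If she does not pass, she receives and pays nothing.
3. If she passes, obtain $\tilde Y$ from one more fresh sample, and let $(\tilde X,\tilde P)$ be the glued rule of $(W_k,\tilde Y)$. Charge her $(1-5\eta)\tilde P(t^k)$, and give her item $\ell$ with probability
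$$g_{k\ell}(\lfloor t^k\rfloor,\lfloor t^{-k}\rfloor)\cdot\frac{(1-5\eta)\tilde X_\ell(t^k)}{A_{k\ell}(\lfloor t^k\rfloor)} .\tag{3}$$

Each run makes finitely many queries to $\mathcal M'$, and never reads its payments.

### 5.3 Main Result

Call the estimates *accurate* if $\hat D$ is within total variation distance $\gamma$ of $\lfloor D\rfloor$ and every $\hat y_2$ is within $\eta$ of $y_2$. The distribution $\lfloor D\rfloor$ is a product of $nm$ marginals on $\gamma^{-3}+1$ points each. Hence a polynomial $N_1$ makes the estimates accurate with probability at least $1-\kappa$, for every outcome of Step 1.

Choose a polynomial $B$ with $m(\gamma^{-3}+1)^me^{-B\kappa^2/2}\le\eta$. The total number of samples is at most $L+N_1+nB$.

**Theorem 5.1.** *Let $D$ have independent items with arbitrary marginals on $[0,\infty)$, and let $\mathcal M'$ be IR and $\varepsilon$-BIC for $D$. Algorithm 2 uses $\mathrm{poly}(n,m,1/\eta)$ samples in the worst case. It is IR and exactly BIC, and*
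$$\mathrm{Rev}(\mathcal M)\ge(1-14\eta)\,\mathrm{Rev}(\mathcal M')-3n\varepsilon/\eta .$$

Appendix A.2 proves the incentive claims, and Appendix A.3 proves the revenue bound.

## 6 Correlated Items and Unconditional Reductions

Fix $\varepsilon>0$ and $c\in(0,1]$. A reduction is *$c$-preserving* on a class of priors if there is a finite constant $C$ with the following property. Whenever $D$ is in the class and $\mathcal M'$ is IR and $\varepsilon$-BIC for $D$, the output is IR and BIC, and
$$\mathrm{Rev}(\mathcal M)\ge c\,\mathrm{Rev}(\mathcal M')-C.$$
It is *unconditional* if its output is BIC for every prior in the class and every $\mathcal M'$. In this section, reductions may depend on the entire description of $\mathcal M'$.

**Theorem 6.1.** *Let $n=2$ and $m=3$. For all $\varepsilon>0$, $c>0$, and $N$, no $N$-sample reduction is $c$-preserving on finitely supported priors.*

**Theorem 6.2.** *Let $n=2$ and $m=1$. For all $\varepsilon>0$, $c>0$, and $N$, no unconditional $N$-sample reduction is $c$-preserving on finitely supported priors.*

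The proofs are in Appendix B. Bidders remain independent of each other in both theorems. In Theorem 6.1, the only correlation is that the first bidder's three values are zero together or large together.

## A Analysis: Independent Items

Since the algorithm ignores the payments of $\mathcal M'$, we may replace each $P'$ by $P'-P'(0)+\varepsilon$. This preserves $\varepsilon$-BIC. It does not lower revenue, because IR gives $P'(0)\le0$. After the replacement,
$$P'(t)\ge0\qquad\text{and}\qquad u'(t):=t\cdot X'(t)-P'(t)\ge-2\varepsilon .$$
Constants hidden in $O(\cdot)$ in this appendix are absolute and do not depend on $C$.

### A.1 Tail and Core

**Lemma A.1.** *The tail rule $Y_\ell$ is nondecreasing. For $v\in[v_j,v_{j+1})$,*
$$(1+\eta)^2\,T_\ell(v)\ge P'(v_{j+2}e_\ell)-P'(v_2e_\ell).$$

*Proof.* For $i\ge1$, the jump of $Y_\ell$ at $v_i$ is $y_{i+2}-y_{i+1}+2\varepsilon/(\eta v_{i+1})$. It is nonnegative by Lemma 4.1(a). By Lemma 4.1(c), its product with $v_{i+2}=(1+\eta)^2v_i$ is at least $P'(v_{i+2}e_\ell)-P'(v_{i+1}e_\ell)$. Sum over $1\le i\le j$. ∎

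Replacing $\lfloor t\rfloor$ by $\bar t$ raises each $w(\cdot,s')$ by an amount in $[0,m\gamma^3R]$. Since $\delta=\gamma^2R$,
$$e^{-m\gamma}\,\partial_\ell W_k(\lfloor t\rfloor)\le\partial_\ell W_k(\bar t)\le e^{m\gamma}\,\partial_\ell W_k(\lfloor t\rfloor).\tag{4}$$

For a fixed outcome of training, define the nonnegative quantities
$$\mathrm{Core}=\sum_k\mathbb E\,\Pi_{W_k}(\bar t^k),\qquad \mathrm{Tail}=\sum_{k,\ell}\mathbb E\,T_{k\ell}(t^k_\ell).$$

**Lemma A.2.** *If the estimates are accurate, then $\mathrm{Core}\ge(1-\eta)\mathrm{LP}-O(\gamma nm^2R/\eta)$.*

*Proof.* Fix a bidder. The entropy term in Step 4 is at most $\delta\log(|S_k|+1)\le\gamma mR$. Let $u(s)=s\cdot\pi(s)-p(s)$, and draw $s\sim\hat D_k$ and $s'\sim\sigma(\cdot|s)$.

The identity matching is feasible, so
$$\mathbb E\,w(s,s')\ge\mathbb E[u(s)+\eta p(s)]-\gamma mR.$$
By (2), $w(s,s')\le u(s)+r(s)+\eta p(s')$, including when $s'=\bot$. Hence
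$$\mathbb E\,p(s')\ge\mathbb E[p(s)-r(s)/\eta]-\gamma mR/\eta .$$

The first term in the definition of $W_k(s)$ equals $\sum_{s'}\sigma(s'|s)(w(s,s')-\alpha_{s'})$ plus the entropy term. The subtracted constant is nonnegative because of the option $\bot$. As $\alpha\ge0$,
$$\Pi_{W_k}(s)\ge(1-\eta)\,\mathbb E[p(s')\mid s]-\gamma mR.$$

Finally, $\Pi_{W_k}\in[0,mR]$ on $[0,R]^m$, so passing from $\hat D$ to $\lfloor D\rfloor$ costs at most $\gamma mR$. By (4), passing from $\lfloor t\rfloor$ to $\bar t$ costs $O(\gamma m^2R)$. ∎

### A.2 Proof of BIC and IR

Given the training outcome, let $\phi_k$ be the probability that bidder $k$ passes when the others are truthful. It does not depend on her report. Let $c_0=(1-3\eta)(1-5\eta)$, and let $\mathrm{Post}$ be the expected revenue from the posted prices $V^+$ and $R_1$.

**Lemma A.3.** *The mechanism $\mathcal M$ is feasible, BIC, and IR. Moreover,*
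$$\mathrm{Rev}(\mathcal M)\ge\mathrm{Post}+c_0\,\mathbb E\big[(\min_k\phi_k)(\mathrm{Core}+\mathrm{Tail})\big].$$

*Proof.* **Step 1: Feasibility.** By (4) and $\tilde Y_\ell\le1+4\eta$, we always have
$$0\le(1-5\eta)\tilde X_\ell(t)\le d_{k\ell}(\lfloor t\rfloor).$$
So the fraction in (3) is at most one for a bidder who passes. Feasibility follows from that of $g$.

**Step 2: The interim rule.** Condition on training. The $B$ profiles in bidder $k$'s batch are i.i.d., and both $A_{k\ell}$ and the test are symmetric in them. Averaging over the position of the actual profile gives, for every grid type $s$,
$$\mathbb E\Big[\mathbf 1[\text{pass}]\cdot\frac{g_{k\ell}(s,\lfloor t^{-k}\rfloor)}{A_{k\ell}(s)}\Big]=\phi_k .$$
The estimate $\tilde Y$ is unbiased and independent of the batch. Her interim rule in the main branch is therefore exactly $(1-5\eta)\phi_k$ times the glued rule of $(W_k,Y)$.

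**Step 3: Truthfulness.** Now condition only on Step 1 of training, which fixes $R$ and $Y$. By linearity, the main branch and the posted price $R$ together contribute the glued rule of
$$W^*=c_0\,\mathbb E[\phi_kW_k],\qquad Y^*_\ell=c_0\,\mathbb E[\phi_k]\,Y_\ell+\kappa .$$
Accurate estimates give $a_{k\ell}\le y_2+3\eta\le Y_\ell(R)$. Inaccurate estimates have probability at most $\kappa$, and $a_{k\ell}\le1$ always. Thus
$$0\le\partial_\ell W^*\le c_0\,\mathbb E[\phi_ka_{k\ell}]\le Y^*_\ell(R).$$

By Lemmas A.1 and 4.2, this rule is truthful and IR. Its payment is at least
$$c_0\,\mathbb E\Big[\phi_k\Big(\Pi_{W_k}(\bar t)+\sum_\ell T_\ell(t_\ell)\Big)\Big].$$
The other two posted prices are truthful and IR on their own. Summing these contributions proves the lemma. ∎

### A.3 Proof of Revenue Approximation

Let $Z$ be the largest value in a fresh profile, and let $q=\Pr[Z\ge R\mid R]$. Since $R>V_0$, exchangeability gives $\mathbb E\,q\le2/(L+1)$.

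Call training *good* if the estimates are accurate and $q\le\kappa/8$. By Markov's inequality, training is good with probability at least $1-\kappa-16/(\kappa L)\ge1-2\eta$.

**Lemma A.4.** *If training is good, then $\phi_k\ge1-\eta$ for every $k$.*

*Proof.* Fix a grid type $s$, and draw the opponents from $\lfloor D\rfloor$. If $s_\ell=R$, the mean of $g^\circ_{k\ell}(s,\cdot)$ is at least $1-q$.

Suppose $s_\ell<R$. Against opponents drawn from $\hat D$, applying $z$ to surrogates would give at least $\partial_\ell W_k(s)-\kappa/4$, by (1). Changing the opponents' law costs at most $\gamma$, and giving priority to values $R$ costs at most $q$.

In both cases the mean of $g_{k\ell}(s,\cdot)$ is at least $d_{k\ell}(s)+\kappa/2$. Hoeffding's inequality and a union bound over $(s,\ell)$ finish the proof. ∎

For fixed training, set $\Xi=\sum_k\mathbb E\big[(t^k_{(2)}+\varepsilon)\,\mathbf 1[t^k_{(1)}\ge R_1]\big]$.

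**Lemma A.5.** *There is an absolute constant $C_0$ such that, if training is good,*
$$\mathrm{Core}+\mathrm{Tail}+\mathrm{Loss}\ge(1-3\eta)\mathrm{Rev}(\mathcal M'),\qquad \mathrm{Loss}:=\frac{2n\varepsilon}\eta+C_0\Big(\frac{m^2\,\Xi}{\eta^3}+\frac{\gamma nm^2R}\eta\Big).$$

*Proof.* **Step 1: A feasible solution of the linear program.** Fix a bidder. Start from the option that $\mathcal M'$ gives to $\bar t$ and trim it to the caps. If $t_\ell\ge R$, also raise item $\ell$ to its cap at unit price $R$. That is, define
$$\pi_\ell(t)=\begin{cases}\min(X'_\ell(\bar t),a_\ell)&t_\ell<R,\\ a_\ell&t_\ell\ge R,\end{cases}\qquad p(t)=P'(\bar t)+R\sum_{\ell:\,t_\ell\ge R}(a_\ell-X'_\ell(\bar t))_+ ,$$
$$e(t)=\sum_\ell\bar t_\ell\,(X'_\ell(\bar t)-a_\ell)_+,\qquad r(t)=2\varepsilon+m\gamma^3R+e(t).$$

Let $s=\lfloor t\rfloor$. Since $\bar t\cdot\pi(t)-p(t)=u'(\bar t)-e(t)$,
$$s\cdot\pi(t)-p(t)+r(t)\ge u'(\bar t)+2\varepsilon\ge0 .$$
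No coordinate of $s$ exceeds $R$, so for every type $t'$,
$$s\cdot\pi(t')-p(t')\le\bar t\cdot X'(\bar t')-P'(\bar t')\le u'(\bar t)+\varepsilon .$$
Therefore the conditional means of $(\pi,p,r)$ given $\lfloor t\rfloor=s$ satisfy (2). They are defined on $S_k$, because $\operatorname{supp}\hat D\subseteq\operatorname{supp}\lfloor D\rfloor$ almost surely.

Let $z$ give all items to the first bidder who has a coordinate equal to $R$, if there is one. Otherwise let $z$ be the mean allocation of $\mathcal M'$ conditional on the rounded profile. Its interim allocation is at least $\pi-q$ under $\lfloor D\rfloor$, and hence at least $\pi-q-\gamma$ under $\hat D$. This gives (1).

Both $p$ and $r$ are $O(mR)$. So
$$\mathrm{LP}\ge\sum_k\mathbb E\big[p_k(t^k)-r_k(t^k)/\eta\big]-O(\gamma nmR/\eta).\tag{5}$$

**Step 2: The cost of trimming.** Suppose $X'_\ell(\bar t)>a_\ell$. Then $a_\ell<1$, so $a_\ell\ge y_2+\eta$. Lemma 4.1(a) with $w=v_2$ gives
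$$\sum_{\ell'\ne\ell}\bar t_{\ell'}\ge2\eta^2R-2\varepsilon\ge mR_1.$$
Some other coordinate $\ell'$ is therefore at least $R_1$, and $\bar t_\ell\le(R/R_1)\min(t_\ell,t_{\ell'})$. Summing over $\ell$,
$$e(t)\le(m^2/\eta^2)\,t_{(2)}\,\mathbf 1[t_{(1)}\ge R_1].\tag{6}$$

**Step 3: The payments of $\mathcal M'$.** We claim that
$$P'(t)\le(1+\eta)^2\Big(p(t)+\sum_\ell T_\ell(t_\ell)\Big)+\frac{2mt_{(2)}+5\varepsilon}\eta\,\mathbf 1[t_{(1)}\ge R].\tag{7}$$
If $t_{(1)}<R$, then $p(t)=P'(t)$. Otherwise let $t_\ell\in[v_j,v_{j+1})$ be a largest coordinate. Lemma 4.1(b) and Lemma A.1 give
$$P'(t)\le P'(v_2e_\ell)+(1+\eta)^2T_\ell(t_\ell)+2(mt_{(2)}+2\varepsilon)/\eta .$$
Lemma 4.1(c), together with $y_2\le a_\ell$ and $P'\ge0$, gives
$$P'(v_2e_\ell)\le P'(\bar t)+v_2\,(a_\ell-X'_\ell(\bar t))_++\varepsilon\le(1+\eta)^2p(t)+\varepsilon .$$
This proves (7).

Now combine Lemma A.2 with (5), (6), and (7), using $(1-\eta)/(1+\eta)^2\ge1-3\eta$. ∎

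**Lemma A.6** (Posted prices cover the loss). $\mathbb E[\mathrm{Loss}]\le\mathrm{Post}+3n\varepsilon/\eta$.

*Proof.* Let $\mu=\mathbb E\,V_0$. We break ties among i.i.d. variables at random, so that their ranks are independent of their order statistics.

**Step 1: The price $V^+$.** With probability $1/L$, the largest value in the actual profile ranks above $Z_1,\dots,Z_{L-1}$. Then $V^+$ is the second largest of these $L$ variables, and some bidder accepts it. So this price earns at least $\kappa\mu/L$. We may therefore assume $\mu<\infty$.

**Step 2: One large value.** Since $\varepsilon\le V$,
$$(t_{(2)}+\varepsilon)\,\mathbf 1[t_{(1)}\ge R_1]\le2V\,\mathbf 1[t_{(1)}\ge R_1]+t_{(2)}\,\mathbf 1[t_{(2)}>V_0].$$
The price $R_1$ earns at least $\kappa R_1\ge2C_0m^2V/\eta^3$ from every type with $t_{(1)}\ge R_1$. This covers the contribution of the first term to $\mathrm{Loss}$.

**Step 3: Two large values.** Conditioning on the first coordinate that exceeds $v$, independence of items gives $\Pr[t_{(2)}>v]\le\Pr[Z>v]^2$. Thus $t_{(2)}$ is stochastically dominated by $\min(Z_1,Z_2)$. Let $V_0'\le V_0$ be the second largest of $Z_3,\dots,Z_L$. Then
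$$\mathbb E\big[t_{(2)}\mathbf 1[t_{(2)}>V_0]\big]\le\mathbb E\big[\min(Z_1,Z_2)\,\mathbf 1[\min(Z_1,Z_2)>V_0']\big]\le\frac{6\mu}{L(L-1)} .$$
For the last inequality, $\min(Z_1,Z_2)\le V_0$ always, and the event forces both $Z_1$ and $Z_2$ into the top three ranks. By the choice of $L$, these terms contribute at most $\kappa\mu/(2L)$ to $\mathbb E[\mathrm{Loss}]$.

**Step 4: Discretization.** By the choice of $\gamma$, the last term of $\mathrm{Loss}$ has mean at most $\kappa(\mu+\varepsilon)/(2L)$. The price $V^+$ thus covers Steps 3 and 4, up to an additive $\varepsilon$. ∎

*Proof of Theorem 5.1.* Lemma A.3 gives BIC and IR. It also gives the revenue bound if $\mathrm{Post}=\infty$. Otherwise, restrict the expectation in Lemma A.3 to good training. Lemmas A.4 to A.6 give
$$\begin{aligned}\mathrm{Rev}(\mathcal M)&\ge\mathrm{Post}+c_0(1-\eta)(1-2\eta)(1-3\eta)\,\mathrm{Rev}(\mathcal M')-\mathbb E[\mathrm{Loss}]\\&\ge(1-14\eta)\,\mathrm{Rev}(\mathcal M')-3n\varepsilon/\eta .\qquad∎\end{aligned}$$

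## B Analysis: Impossibility Results

Fix a $c$-preserving $N$-sample reduction with additive constant $C$, and let $K=N+1$. Notation in this appendix is independent of Section 5.

### B.1 The Response to a Hidden Step

Fix a finite set $\Omega$. We construct instances indexed by $J\to\infty$, with scales $r_j=4^{J+j}$ for $j\ge1$ and step size $\tau=J^{-3/4}$.

Bidder 2 only supplies a signal $(\omega_1,\dots,\omega_J)\in\Omega^J$, whose law we call $Q$. We encode signals as distinct values in $[0,1]$ for the first item, with all other values zero. The mechanism $\mathcal M'$ never serves or charges her, and it reads any other report as one fixed signal.

Call $Q$ *valid* if $\mathcal M'$ is IR and $\varepsilon$-BIC when $D_2=Q$. This does not depend on $D_1$.

Let $X(t;Q)$ be bidder 1's interim allocation in the output when $D_1$ is the point mass at $0$. For a *direction* $\vartheta\ge0$ with coordinate sum one, define
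$$U(t;Q)=\int_0^1t\cdot X(st;Q)\,ds,\qquad h_j(\vartheta;Q)=\frac{U(r_j\vartheta;Q)}{r_j}.$$
Each $h_j$ is the expectation of a $[0,1]$-valued function $H_j$ of $K$ independent signals $\omega^{(1)},\dots,\omega^{(K)}$, namely the samples and the actual report. It is therefore a polynomial of degree at most $K$ in $Q$.

Whenever the output is BIC, the envelope theorem shows that $U$ is convex with subgradient $X$. In that case $h_j$ is nondecreasing in $j$.

Let $Q_0$ be uniform on $\Omega^J$, and let $f:\Omega\to\mathbb R$ have mean zero under the uniform law. Let $Q_j^f$ be the product law in which coordinate $j$ has density $1+\tau f$ and the others are uniform. Let $Q_{\ge j}^f$ give this density to every coordinate $i\ge j$. Define
$$d_{i,j}(\vartheta;f)=\mathbb E_{Q_0}\Big[H_i\cdot\sum_{a=1}^Kf(\omega^{(a)}_j)\Big].$$
This is the derivative of $h_i$ at $s=0$ when coordinate $j$ alone has density $1+sf$.

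**Lemma B.1.** *Fix $\Omega$, $f$, $\vartheta$, and $\beta\ge0$. Suppose that for all large $J$ and all $j\le J$, the law $Q^f_{\ge j}$ is valid, and under it $P'(0)\ge-1$ and $P'(2r_j\vartheta)\ge2r_j\beta\tau-1$. Then*
$$\frac1J\sum_{j=1}^Jd_{j+1,j}(\vartheta;f)\ge\frac{c\beta}2-o(1).$$

*Proof.* We suppress $\vartheta$ and $f$.

**Step 1: The hidden payment is preserved.** Let $r=2r_j$, $t^*=r\vartheta$, and $\rho=r^{-1/2}$. Let $D_1$ put mass $\rho$ on $t^*$ and the rest on $0$, and let $D_2=Q_{\ge j}$. Then $\mathrm{Rev}(\mathcal M')\ge\rho r\beta\tau-1$.

The samples contain $t^*$ with probability at most $N\rho$. So bidder 1's interim allocation is within $N\rho$ of $X(\cdot;Q_{\ge j})$ in each coordinate. Put
$$P^*=t^*\cdot X(t^*;Q_{\ge j})-U(t^*;Q_{\ge j}).$$
By BIC and IR, type $t^*$ pays at most $P^*+2N\rho r$, type $0$ pays at most $0$, and bidder 2 pays at most $1$. The revenue guarantee gives
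$$P^*/r\ge c\beta\tau-2N\rho-\frac{C+2}{\rho r}=c\beta\tau-O(2^{-J}).$$

Convexity gives $U(2t^*)\ge2U(t^*)+P^*$ and $U(t^*)\ge2U(t^*/2)$. Hence
$$h_{j+1}(Q_{\ge j})-h_j(Q_{\ge j})\ge c\beta\tau/2-O(2^{-J}).$$

**Step 2: Moving the step by one scale.** The sum over $j\le J$ of $h_{j+1}(Q_{\ge j+1})-h_j(Q_{\ge j})$ telescopes to at most $1$. Since $1/J=o(\tau)$,
$$\frac1J\sum_{j=1}^J\big(h_{j+1}(Q_{\ge j})-h_{j+1}(Q_{\ge j+1})\big)\ge c\beta\tau/2-o(\tau).\tag{8}$$

**Step 3: Linearization.** Let $L_i=\prod_a(1+\tau f(\omega_i^{(a)}))$ and $L_{>j}=\prod_{i>j}L_i$. The $j$th summand in (8) equals $\mathbb E_{Q_0}[H_{j+1}(L_j-1)L_{>j}]$. We have $L_j-1=\tau\sum_af(\omega^{(a)}_j)+O(\tau^2)$. Also, since $\tau^2J\to0$,
$$\mathbb E_{Q_0}(L_{>j}-1)^2\le(1+\tau^2\|f\|_\infty^2)^{KJ}-1=o(1).$$
So the summand is $\tau d_{j+1,j}+o(\tau)$, uniformly in $j$. ∎

### B.2 Proof of Theorem 6.2

Take $\Omega=\{\pm1\}$ and $f(\omega)=\omega$. On a report $t<2r_1$, the mechanism $\mathcal M'$ allocates with probability $x(t)=1/2$. Otherwise it allocates with probability $x(t)=(1+\omega_j)/2$, where $j\le J$ is the largest index with $t\ge2r_j$. It charges $tx(t)-\int_0^tx$.

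Under $Q^f_{\ge j}$, the interim allocation has a single upward step of size $\tau/2$, at $2r_j$. So Lemma B.1 applies with $\beta=1/2$.

Suppose the reduction is unconditional. Then $h_{j+w}(Q^f_j)\ge h_{j+1}(Q_j^f)$ for every $w\ge1$, although $Q_j^f$ need not be valid. Expanding in $\tau$,
$$d_{j+w,j}\ge d_{j+1,j}-\frac{h_{j+w}(Q_0)-h_{j+1}(Q_0)}\tau-O(\tau).$$
The numerators sum over $j$ to at most $w$. Hence, for each fixed $w$,
$$\frac1J\sum_{j\le J}d_{j+w,j}\ge c/4-o(1).$$

The functions $K^{-1/2}\sum_a\omega_j^{(a)}$ are orthonormal under $Q_0$. Bessel's inequality gives $\sum_jd_{i,j}^2\le K$ for every $i$. Sum the last display over $w\le w_0$, and apply Cauchy–Schwarz for each value of $i=j+w$:
$$w_0\big(c/4-o(1)\big)\le\frac{J+w_0}J\sqrt{Kw_0}.$$
For fixed $w_0>16K/c^2$, this fails as $J\to\infty$. ∎

### B.3 Flows in the Plane

A *flow* is a finitely supported map $\Phi:\mathbb Z^2\to\mathbb R^2$, where $\Phi_i(y)$ is the amount sent from $y$ to $y-e_i$. Let $\nabla1_y$ have entry $+1$ at $(i,y)$ and entry $-1$ at $(i,y+e_i)$, for $i=1,2$. Then $\langle\Phi,\nabla1_y\rangle$ is the net outflow at $y$.

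**Lemma B.2.** *Let $A$ be a positive multiple of $4$, and let $\Gamma=\{1,\dots,A\}^2$. Suppose flows $(\Phi_z)_{z\in\Gamma}$ satisfy*
$$\langle\Phi_z,\nabla1_y\rangle\ge\mathbf 1[y=z],\qquad\|\Phi_z\|_1\le\Theta A,\qquad\|\Phi_z-\Phi_{z'}\|_1\le\Theta$$
*for all $y,z\in\Gamma$ and all neighbors $z'\in\Gamma$ of $z$. Then $\log A=O(\Theta^2)$.*

*Proof.* Let $\Psi(y)$ be the average of $\Phi_z(y+z)$ over $z\in\{A/4+1,\dots,3A/4\}^2$. The net outflow of $\Psi$ is at least $\mathbf 1[y=0]$ whenever $\|y\|_\infty\le A/4$.

For $0\le k\le A/4$, the $8k+4$ edges leaving $[-k,k]^2$ therefore carry net flow at least one. These edge sets are disjoint, so Cauchy–Schwarz gives
$$\|\Psi\|_2^2\ge\sum_{k=0}^{A/4}\frac1{8k+4}=\Omega(\log A).$$

In $\Psi(y+e_i)-\Psi(y)$, pair the term $\Phi_{z-e_i}(y+z)$ with $\Phi_z(y+z)$. Each pair has $\ell_1$ norm at most $\Theta$, and $A$ terms remain unpaired. Thus
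$$\|\Psi(\cdot+e_i)-\Psi\|_1\le\Theta+\frac{A\cdot\Theta A}{(A/2)^2}=5\Theta .$$

At any point, a finitely supported function is bounded in absolute value by its total variation along that row, and also by its total variation along that column. Multiply the two bounds and sum over points and components. This gives $\|\Psi\|_2^2\le25\Theta^2$. ∎

### B.4 Proof of Theorem 6.1

**Step 1: Projective coordinates.** For $t\ne0$, let $r=t_1+t_2+t_3$, $\theta=(t_1,t_2)/r$, and $\lambda=1/r$. An option with allocation $X$ and price $P$ gives this type utility
$$r\,\big[X_3+\theta_1(X_1-X_3)+\theta_2(X_2-X_3)-\lambda P\big].$$
The bracket is affine in $(\theta,\lambda)$. The *tangent rule* of a function $F(\theta,\lambda)$ gives each type the option whose bracket is the tangent plane of $F$ at that type:
$$X_3=F-\theta\cdot\nabla_\theta F-\lambda\,\partial_\lambda F,\qquad X_i=X_3+\partial_{\theta_i}F\ \ (i=1,2),\qquad P=-\partial_\lambda F.\tag{9}$$
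If $F$ is convex, this rule is truthful.

**Step 2: The input mechanism.** Fix $A$ and $\Gamma$ as in Lemma B.2, and let $\nu=1/(2A)$. For $z\in\Gamma$, let $\vartheta_z$ be the direction with $\theta=\nu z$. Let $E=\{1,2\}\times\{1,\dots,A+1\}^2$ and $\Omega=\{\pm1\}^E$.

Choose a smooth function $b_0$ with values in $[0,2]$, support in $(-1,0)$, and integral one. Put $b(x)=\int_{x-1}^xb_0$. Then $b\ge0$ is supported in $(-1,1)$, $b(0)=1$, and the integer translates of $b$ sum to one. For $y\in\Gamma$ and $w\in\mathbb R^E$, define
$$B_y(\theta)=\nu\,b(\theta_1/\nu-y_1)\,b(\theta_2/\nu-y_2),$$
$$I^w_1(\theta)=\sum_{y'}w_1(y')\,b_0(\theta_1/\nu-y'_1)\,b(\theta_2/\nu-y'_2),\qquad G^w(\theta)=\int_0^{\theta_1}I_1^w(s,\theta_2)\,ds .$$
Define $I_2^w$ in the same way, using $w_2$ and exchanging $b_0$ with $b$.

The functions $G^w,I_1^w,I_2^w$ are linear in $w$ and bounded by $2\|w\|_\infty$ on the triangle of directions. Since $b'(x)=b_0(x)-b_0(x-1)$,
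$$w=\nabla1_y\quad\Longrightarrow\quad G^w=B_y\ \text{ and }\ I^w=\nabla B_y.\tag{10}$$

Next let $\varphi_j(\lambda)=(1-r_j\lambda)_+^2$ and $r_*=r_{J+1}$. Choose a smooth $\chi$ that equals $0$ on $[0,1/4]$, equals $1$ on $[1/2,\infty)$, and has $0\le\chi'\le8$. For $j\le J$, set
$$\psi_j(\lambda)=\varphi_j(\lambda)\chi(r_*\lambda),\qquad\psi_{J+1}=0,\qquad\zeta_j=\psi_j-\psi_{j+1}.$$
Then $\zeta_j\ge0$ and $\sum_j\zeta_j\le1$. Geometric growth of the scales gives $\sum_j|\lambda\varphi_j'|\le8/3$, and hence $\sum_j|\lambda\zeta_j'|\le10$. Finally, let
$$F_0=\tfrac12+\tfrac1{100}\big(|\theta|^2+\varphi_{J+1}(\lambda)\big).$$

On a report $t\ne0$ and a signal $(\omega_j)_j$, the mechanism $\mathcal M'$ applies (9) with the triple $(F,\nabla_\theta F,\partial_\lambda F)$ replaced by
$$(F_0,\nabla_\theta F_0,\partial_\lambda F_0)+\frac1{100}\sum_{j=1}^J\big(G^{\omega_j}\zeta_j,\ I^{\omega_j}\zeta_j,\ G^{\omega_j}\zeta_j'\big).$$
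The report $0$ receives nothing at price zero. In addition, bidder 1 always receives a rebate of $1$.

The bounds above keep every allocation probability within $0.33$ of $1/2$, so $\mathcal M'$ is feasible. Its interim rule is obtained by replacing each $\omega_j$ by its mean.

**Step 3: Hidden steps are exactly truthful.** For a mean-zero $f$ on $\Omega$, write $\hat f=\mathbb E[f(\omega)\,\omega]\in\mathbb R^E$, with $\omega$ uniform. If $\hat f=0$, the interim rule under $Q^f_{\ge j}$ is the tangent rule of $F_0$, plus the rebate. If $\hat f=\nabla1_y$, then by (10) the same holds with
$$F=F_0+\tfrac\tau{100}\,B_y(\theta)\,\psi_j(\lambda).$$

We claim that $F$ is convex once $\tau$ is small in terms of $A$. It is $C^1$ and piecewise $C^2$, so it suffices to check Hessians.

- Where $r_*\lambda\le1/2$, use the variable $x=r_*\lambda$. The Hessian of $100F_0$ is twice the identity. The second derivatives of $B_y\psi_j$ are bounded independently of $j$ and $J$, because $r_j\le r_*$.
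- Where $r_*\lambda\ge1/2$, use $x=r_j\lambda$. It suffices to treat $|\theta|^2+\tau B_y(\theta)(1-x)^2$ for $0<x<1$. Let $M=\sup\|\nabla^2B_y\|$. The second derivative in a direction $(u,v)$ is at least
$$(2-\tau M)|u|^2-4\tau|\nabla B_y||u||v|+2\tau B_yv^2 .$$
Since $B_y\ge0$ on $\mathbb R^2$, Taylor's theorem gives $|\nabla B_y|^2\le2MB_y$. The expression is therefore nonnegative when $\tau M\le1/4$.

Both $F_0$ and $F$ are positive, convex, and constant in $\lambda$ for large $\lambda$. So prices before the rebate are nonnegative, and the constraints involving type $0$ also hold. Thus $\mathcal M'$ is IR and exactly BIC, with $P'\ge-1$ everywhere. When $\hat f=\nabla1_y$, moreover,
$$P'(2r_j\vartheta_y)=\tau\nu r_j/100-1.$$

Lemma B.1 therefore applies to every $\vartheta_z$ with $\beta=0$ whenever $\hat f=0$ or $\hat f=\nabla1_y$. When $\hat f=\nabla1_z$, it applies to $\vartheta_z$ with $\beta=\nu/200$.

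**Step 4: Every law near $Q_0$ is valid.** This is the only step that uses $\varepsilon>0$. Fix $J$, and let $s=\max_j\|\mathbb E_Q\,\omega_j\|_\infty$. The interim rule under $Q$ differs from the one under $Q_0$ only at reports with coordinate sum at most $4r_*$. There, allocations and prices differ by $O(s)$, with a constant that may depend on $J$.

For a type with $r\le8r_*$, the utility of each report changes by $O(s)$. For small $s$, this is absorbed by $\varepsilon$ and by the rebate.

A type with $r>8r_*$ keeps her own option. She has $r_*\lambda<1/8$, while every altered report has $r_*\lambda\ge1/4$. Under $Q_0$, the curvature of $\varphi_{J+1}$ makes each such report worse than the truth by at least $r/6400$. Its utility changes by only $O(s)\,r$. So $Q$ is valid for all sufficiently small $s$.

For valid $Q$, the output is BIC, and hence
$$U(t';Q)-U(t;Q)=\int_0^1(t'-t)\cdot X\big(t+a(t'-t);Q\big)\,da .$$
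Both sides are polynomials in $Q$, and they agree on a relatively open subset of the simplex. They therefore agree for *every* $Q$. As $X\in[0,1]^3$, neighbors $z,z'\in\Gamma$ satisfy
$$|h_j(\vartheta_z;Q)-h_j(\vartheta_{z'};Q)|\le2\nu\qquad\text{for all }j\text{ and all }Q.\tag{11}$$

**Step 5: Extracting flows.** For each $z\in\Gamma$, the maps
$$f\mapsto\frac1J\sum_{j\le J}d_{j+1,j}(\vartheta_z;f)$$
are uniformly bounded linear functionals on a fixed finite-dimensional space. Pass to a subsequence of $J$ along which they converge to limits $d_z$.

By Step 3, applied to $f$ and $-f$, we have $d_z(f)=0$ whenever $\hat f=0$. The map $f\mapsto\hat f$ is onto $\mathbb R^E$, since $f(\omega)=\langle w,\omega\rangle$ has $\hat f=w$. So $d_z(f)=\langle\Phi_z,\hat f\rangle$ for some $\Phi_z\in\mathbb R^E$, which we extend by zero to a flow. Step 3 also gives
$$\langle\Phi_z,\nabla1_y\rangle\ge\frac{c\nu}{400}\,\mathbf 1[y=z]\qquad(y,z\in\Gamma).$$

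For $\omega\in\Omega$, take $f=|\Omega|\,\mathbf 1_{\{\omega\}}-1$. Then $\hat f=\omega$, and $1+sf$ is a density for every $s\in[0,1]$. Markov's inequality for polynomials states that $|p'(0)|\le2K^2\max_{[0,1]}|p|$ when $p$ has degree at most $K$. Apply it to $h_{j+1}$ and to the difference in (11), as functions of $s$. This yields
$$|\langle\Phi_z,\omega\rangle|\le2K^2,\qquad|\langle\Phi_z-\Phi_{z'},\omega\rangle|\le4K^2\nu .$$
These hold for every sign vector $\omega$, so they bound the corresponding $\ell_1$ norms.

After scaling by $400/(c\nu)$, the flows satisfy the hypotheses of Lemma B.2 with $\Theta=1600K^2/c$. Hence $\log A=O(K^4/c^2)$. Since $A$ was arbitrary, this is a contradiction. ∎
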